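# Federated LoRA Fine-Tuning Can Cost as Much as Sending the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated low-rank adaptation (LoRA) rests on the expectation that a small adapter can be learned with little communication. We show that this expectation fails in the worst case, whatever algorithm is used. Consider a frozen ReLU network of width $n$ with spectral norms at most one, a rank-$r$ adapter of Frobenius norm at most one, and clients whose i.i.d. datasets are each too small for learning alone. With two hidden layers and margin $n^{-\delta}r^{-1/2}$, for any fixed $\delta\in(0,1)$, the optimal communication is $\widetilde\Theta(rn^2)$ bits. This is $n$ times the size of the adapter, and it is attained by uploading training examples. A bound of $n^{2-o(1)}$ persists for rank one at margin $n^{-o(1)}$. The lower bounds allow arbitrary interaction, unlimited local computation, a free downlink and any output predictor. The depth threshold is exact: with one hidden layer, the cost depends only logarithmically on the width. With five hidden layers, we give a noiseless task that is easy to learn centrally, yet every accurate protocol discloses an $\Omega(1/\log n)$ fraction of all the clients' data to the server.

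## 1 Introduction

Federated fine-tuning lets clients with scarce data adapt a pretrained model together while keeping their examples local. LoRA (Hu et al., 2021) makes this attractive because a rank-$r$ update of an $n\times n$ layer has only $2nr$ parameters. Many methods shrink the messages further, for instance by freezing LoRA factors (Sun et al., 2024; Singhal et al., 2025). ProLoRA (Anonymous, 2027) targets the width itself. It replaces the long dimension of each factor by a shared random orthogonal projection (ROP) of dimension $s\ll n$, and it weighs compression errors by their effect on the adapter.

This raises a basic question: can the width be removed from the *total* communication? There is good reason to hope so. Only the predictions of the final model matter, and for norm-bounded linear predictors, random projection does make the cost logarithmic in the dimension (Acharya et al., 2019). Lower bounds for optimizing general smooth functions do not settle the question. They concern a much larger class of objectives, and they require the algorithm to output parameters.

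We determine the communication complexity of norm-bounded ReLU adapters, up to logarithmic factors at slightly polynomial margins and up to an arbitrarily small power of $n$ at polylogarithmic margins. Our contributions are the following.

- We prove that two hidden layers can force communication nearly quadratic in the width and linear in the rank (Theorem 1). A rank-one adapter can be nearly as expensive to learn as a dense weight matrix is to transmit.
- We prove that, with five hidden layers, the transcript can be forced to reveal a large part of the raw data. This holds with exact labels, on a task that a central learner solves in polynomial time (Theorem 2).
- We give the matching upper bound, which uploads rounded examples. We also show that ROP and neuron sampling reduce the width dependence to logarithms when there is one hidden layer (Theorem 3).

## 2 Related Work

Analyses of federated LoRA usually bound the size of a message and the number of rounds needed to reach a stationary point. Negative results for compression and for federated LoRA typically restrict the algorithm, for example to prescribed compressors (Huang et al., 2022) or to one round of low-rank contributions (Peng et al., 2026).

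Another line of work studies statistical learning under information constraints. Locating one relevant coordinate among $n$ can require communication linear in $n$ (Shamir, 2014; Braverman et al., 2016). Quadratic bounds are known for outputting a parity or a linear separator (Balcan et al., 2012; Dagan et al., 2019). The closest result is that of Brown et al. (2022), who show that one-pass learners may need memory proportional to the number of examples times their dimension. The combinatorial task in our Theorem 2 is their direct sum of dictators. Brown et al. (2021) exhibit tasks in which the learned *model* must memorize data. In our setting the model is small and the disclosure occurs in the transcript. None of these results covers Euclidean-norm-bounded models with margin much larger than $n^{-1/2}$, which is where random projection helps. Table 1 summarizes the comparison.

**Table 1:** Cost of learning with $n$-dimensional inputs. The last row combines two margin regimes of Theorem 1, for constant depth and any fixed $\delta\in(0,1)$.

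| Source | Model | Learner | Bits |
|---|---|---|---|
| Acharya et al. (2019) | Norm-bounded linear | Upper bound | Logarithmic in $n$ |
| Dagan et al. (2019) | Linear, small margin | Outputs a separator | $\Omega(n^2)$ |
| Brown et al. (2022) | $K$ dictators | One pass | $\widetilde\Omega(Kn)$ memory |
| **This paper** | Norm-bounded LoRA, one hidden layer | Upper bound | Polylogarithmic in $n$ |
| **This paper** | Norm-bounded LoRA, two or more hidden layers | Unrestricted | $\widetilde\Theta(rn^2)$; at least $n^{2-2\delta}$ at margin $1/\mathrm{polylog}\,n$ |

Our proofs use several earlier ideas. Daniely & Granot (2024) show that the sample complexity of one hidden layer is nearly independent of the width. They and Magen & Shamir (2023) also let a weight perturbation hold a message that an abstract Lipschitz function reads. Our reader is a ReLU network, and it uses the classical line decoder for Reed–Muller codes (see Yekhanin, 2012). Storing such a code in the coordinates of a unit vector follows Raz (2005) and Aaronson (2018). We also use the theorem that bounded independence plus noise fools products (Haramaty et al., 2018), with the proof of Forbes & Kelley (2018), and the information direct-sum method of Bar-Yossef et al. (2004).

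## 3 Preliminaries and Problem Formulation

We write $[N]=\{1,\dots,N\}$ and $\sigma(z)=\max\{z,0\}$. The symbol $\log$ is base two, and information is measured in nats. Vector norms are Euclidean unless marked otherwise. A tilde hides powers of $\log(n/\gamma)$.

### 3.1 Norm-Bounded LoRA Fine-Tuning

A *base model* with $L$ hidden layers consists of $\mathbf W_1,\dots,\mathbf W_L\in\mathbb R^{n\times n}$ and $\mathbf u\in\mathbb R^n$, with $\|\mathbf W_l\|_{\rm op}\le1$ and $\|\mathbf u\|\le1$. An *adapter* $\boldsymbol\Delta$ consists of matrices $\boldsymbol\Delta_l=\mathbf B_l\mathbf A_l$ of rank at most $r\le n$, with $\sum_l\|\boldsymbol\Delta_l\|_F\le1$. For $\|\mathbf x\|\le1$, put

$$
f_{\boldsymbol\Delta}(\mathbf x)=\mathbf u^\top\sigma\big((\mathbf W_L+\boldsymbol\Delta_L)\cdots\sigma((\mathbf W_1+\boldsymbol\Delta_1)\mathbf x)\big).\tag{1}
$$

**Definition 1 (Task).** A $(\gamma,\eta)$-task is a distribution of $(\mathbf x,y)$ for which some adapter satisfies $|f_{\boldsymbol\Delta}(\mathbf x)|\ge\gamma$ almost surely, and $y$ is $\operatorname{sign}f_{\boldsymbol\Delta}(\mathbf x)$ flipped independently with probability $\eta$. The *error* of a $\pm1$-valued predictor $\phi$ is $\Pr[\phi(\mathbf x)\ne\operatorname{sign}f_{\boldsymbol\Delta}(\mathbf x)]$.

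We call $\rho=\min\{r,\gamma^{-2}\}$ the *effective rank*.

### 3.2 System Model

All parties know the base model. Each of $N$ clients holds $m$ independent examples from the same unknown task. Clients upload bits one at a time, and everyone sees every uploaded bit. The bits so far and the public coins determine who speaks next and when to stop. Each bit may depend arbitrarily on the speaker's data, its private coins, the public coins and earlier bits.

The transcript $\Pi$ consists of the uploaded bits and the public coins. The server outputs any predictor determined by $\Pi$. The *cost* is the maximum number of uploaded bits, so computation and downlink messages are free. This model includes local training, all compressors and all forms of error feedback.

We use the standard *rectangle property*: if the clients' inputs are independent, they remain independent conditional on $\Pi$.

### 3.3 Problem Definition

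A protocol *succeeds* if its expected error is at most $1/3$ on every $(\gamma,\eta)$-task of the base model. We seek the least cost of a successful protocol, for the worst base model.

## 4 Our Construction

### 4.1 Technical Overview

**A bounded network can read a large memory.** With unit norms, a single coordinate of a spread-out vector moves the output by only about $n^{-1/2}$. We therefore store a message as a Reed–Muller codeword, so that each message bit can be recovered from many disjoint sets of coordinates. The first hidden layer shifts the codeword to a requested address by changing signs in the Fourier domain. The second decodes along all lines at once. The message and the address enter only through their sum. Hence the input can read a memory held by the adapter, and the adapter can read a memory held by the input.

**Reading in both directions multiplies the cost.** The input holds $D\approx n$ features, and the adapter selects one of them. The adapter also holds a secret table of $K\approx\rho n$ bits, which masks the label. We show that testing one candidate feature requires about $K$ bits of information about that feature. The clients do not know which feature matters, so they must pay this for most features. The total is about $KD$.

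### 4.2 Details of the Construction

Let $Q$ be a power of two, and let $k\ge2$ and $p\ge1$ be integers. Put $M=Q^k$, $a=\log M$ and $t=\lceil6\log n\rceil$. We require

$$
Q\ge8\log^2n,\qquad M\le\frac{n}{50\log n},\qquad 1+t(p-1)\le\min\{r,n/2\}.\tag{2}
$$

Identify the additive group $G=\mathbb F_Q^k$ with $\mathbb F_2^a$. Define $\boldsymbol\chi_\alpha(\xi)=(-1)^{\alpha\cdot\xi}$, and let $\mathbf H$ be the symmetric orthogonal matrix with entries $\boldsymbol\chi_\alpha(\xi)/\sqrt M$. A *line* is a set $\{\lambda\xi:\lambda\in\mathbb F_Q\setminus\{0\}\}$ with $\xi\ne0$. The $\Lambda=(M-1)/(Q-1)$ lines partition $G\setminus\{0\}$.

**1) Encoding.** We need codewords whose Fourier coefficients are all small.

**Proposition 1.** *There is a set $Z\subseteq G$ of size $D\ge M/(3(2k)^k)$ such that every $w\in\{\pm1\}^Z$ extends to some $\mathbf c^w\in\{\pm1\}^G$ with*

$$
\|\mathbf H\mathbf c^w\|_\infty\le\sqrt Q,\qquad \prod_{\xi\in\ell}\mathbf c^w(\alpha+\xi)=\mathbf c^w(\alpha)\quad\text{for all }\alpha\in G\text{ and all lines }\ell.\tag{3}
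$$

We store the message $w$ as $\mathbf v^w=\mathbf H\mathbf c^w/\sqrt Q\in[-1,1]^G$.

**2) Reading.** Two hidden layers can read several messages and multiply the results.

**Proposition 2.** *For $0\le d\le Q-2$, there is a bias-free ReLU network $R_d$ with two hidden layers of width at most $2(d+2)M$, whose three weight matrices have operator norm at most $Q^3$, such that for all messages $w_l$ and addresses $\alpha_l\in Z$,*

$$
R_d\big(\mathbf v^{w_0}+\boldsymbol\chi_{\alpha_0},\dots,\mathbf v^{w_d}+\boldsymbol\chi_{\alpha_d},\sqrt M\big)=\sqrt M\prod_{l=0}^dw_l(\alpha_l).\tag{4}
$$

**3) Two families of targets.** Let $\mathcal K=[p]\times Z$ be a set of $K=pD$ *cells*.

- *Masked feature.* The target is $(j,S)\in Z\times\{\pm1\}^{\mathcal K}$. An instance is a uniform pair $(\omega,w)\in\mathcal K^t\times\{\pm1\}^Z$. Its clean label is $w(j)S_\omega$, where $S_\omega=\prod_{l=1}^tS(\omega_l)$.
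- *Feature table.* The target is a map $S:\mathcal K\to Z$. An instance is a uniform pair $(\kappa,w)\in\mathcal K\times\{\pm1\}^Z$. Its clean label is $w(S(\kappa))$.

**4) Realization by adapters.** Each family is realized by a single base model.

**Proposition 3.** *For masked features with any $L\ge2$, and for feature tables with any $L\ge5$, there are a base model and an injective encoding of instances as inputs in the unit ball with the following property. For every target, some adapter produces the clean label of every instance with margin at least $Q^{-32}p^{-1/2}$. Only the first layer is adapted, and its factor $\mathbf A_1$ does not depend on the target.*

Appendix A proves the three propositions.

## 5 Theoretical Analysis

Fix $\delta\in(0,1)$, and let $n$ be sufficiently large in terms of $\delta$.

**Assumption 1 (Margin).** One of the following holds, and it defines $\nu$.

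- (a) $\gamma\le(\log n)^{-160/\delta}$, and $\nu=n^{1-\delta}$.
- (b) $\gamma\le n^{-\delta}r^{-1/2}$, and $\nu=n/\log^4n$. In this case $\rho=r$.

**Theorem 1 (Communication).** *Let Assumption 1 hold, and let $L\ge2$ and $\eta=1/10$. There is a base model such that, for all $N\le n^2$ and $m\le\rho\nu$, every successful protocol has cost at least*

$$
\rho\nu^2.\tag{5}
$$

The proof is in Appendix B.2. It uses noisy parities, which may be computationally hard even with pooled data. The next theorem shows that, at slightly greater depth, neither noise nor computational hardness is needed.

**Theorem 2 (Disclosure).** *Let Assumption 1 hold, and let $L\ge5$. There are a base model, a random $(\gamma,0)$-task, a number $N=O(\log^3n)$ of clients and a local sample size $m$ with these properties.*

1. *A polynomial-time learner that knows the family of tasks recovers the labeling rule from the pooled data $\mathcal D$ with probability at least $1-n^{-2}$.*
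2. *Every protocol with expected error at most $1/3$ on the random task satisfies*

$$
I(\mathcal D;\Pi\mid\text{task})\ge\max\{\rho\nu^2,\ \Omega(H(\mathcal D)/\log n)\}.\tag{6}
$$

The proof is in Appendix B.3. Because Eq. (6) conditions on the task, it measures information about the particular examples beyond what the correct adapter reveals. It also lower-bounds the cost. Secret keys shared among clients, as in secure aggregation, fall outside the disclosure statement. They do not affect the cost bounds, since the keys can be made public coins.

**Theorem 3 (Upper bounds).** *Let $\gamma\le1/2$, $\eta\le1/10$ and $\lambda=\log(n/\gamma)$. For a universal constant $C_0$ and every base model, the following hold.*

1. *If $Nm\ge C_0L^2\rho n\lambda$, then uploading rounded examples succeeds with cost $O(L^2\rho n^2\lambda^2)$.*
2. *If $L=1$ and $Nm\ge C_0\gamma^{-4}\lambda$, then some protocol succeeds with cost $O(\gamma^{-6}\lambda^2)$.*

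The proof is in Appendix B.4. To compare the bounds, take case (b), constant $L\ge2$, $\gamma\ge n^{-O(1)}$ and $m=\lfloor r\nu\rfloor$. A polylogarithmic number of clients then holds enough data, and the optimal cost is

$$
\widetilde\Theta(rn^2).\tag{7}
$$

A method that uploads $\widetilde O(qnr)$ bits per client per round therefore needs $\widetilde\Omega(n/q)$ rounds, regardless of its local work. This includes ProLoRA at compression ratio $q$. In case (a), the two bounds differ by a factor $\widetilde O(n^{2\delta})$.

The restriction on $m$ in Theorem 1 is necessary. Once $m\ge C_0L^2\rho n\lambda$, one client can run the learner of Theorem 3 alone and upload its output in $O(L^2\rho n\lambda)$ bits. The extra factor $n$ thus arises when the clients need one another's data.

## 6 Conclusion

Low rank and bounded norms do not by themselves make federated fine-tuning cheaper than collecting the data. Random projection removes the polynomial dependence on width for one hidden layer, and no protocol can do so for two. Our base models are constructed for this purpose, so the results do not say that pretrained language models behave this way. They show that a guarantee of low total communication must use some further property of the base model or the data. We leave open the case of constant margin, and that of noiseless labels with two to four hidden layers.

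## References

S. Aaronson. PDQP/qpoly = ALL. *Quantum Information and Computation*, 2018.

J. Acharya, C. De Sa, D. Foster, and K. Sridharan. Distributed learning with sublinear communication. *ICML*, 2019.

Anonymous. ProLoRA: Bidirectional communication-efficient federated fine-tuning with LoRA-aware error feedback. Submitted to *ICLR*, 2027.

S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. *COLT*, 2012.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

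G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

G. Brown, M. Bun, and A. Smith. Strong memory lower bounds for learning natural models. *COLT*, 2022.

Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.

M. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.

E. Haramaty, C. H. Lee, and E. Viola. Bounded independence plus noise fools products. *SIAM Journal on Computing*, 2018.

E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.

X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

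R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.

H. Peng, H. Yu, X. Li, and Q. Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.

R. Raz. Quantum information and the PCP theorem. *FOCS*, 2005.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

R. Singhal, K. Ponkshe, R. Vartak, L. Varshney, and P. Vepakomma. Fed-SB: A silver bullet for extreme communication efficiency and performance in (private) federated LoRA fine-tuning. arXiv:2502.15436, 2025.

Y. Sun, Z. Li, Y. Li, and B. Ding. Improving LoRA in privacy-preserving federated learning. *ICLR*, 2024.

S. Yekhanin. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science*, 2012.

# Appendix

## A Proof of Propositions

### A.1 Proof of Proposition 1

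Put $h=\lfloor Q/k\rfloor$. Since $k\le a\le\log n$, Eq. (2) gives $h\ge2a$ and $h\ge Q/(2k)$. Consider polynomials $g:\mathbb F_Q^k\to\mathbb F_Q$ of degree less than $h$ in each variable. Set $\mathbf c_g=(-1)^{\operatorname{Tr}g}$, where $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ is the trace.

The total degree of $g$ is at most $k(h-1)\le Q-2$. Every univariate polynomial of such degree sums to zero over $\mathbb F_Q$. Hence $\sum_{\lambda\in\mathbb F_Q}g(\alpha+\lambda\xi)=0$, which gives the product identity in Eq. (3).

Now choose $g$ uniformly. Its values at any $h$ distinct points are independent and uniform, because a product of $h-1$ affine functions can isolate any one of those points. Each entry of $\mathbf H\mathbf c_g$ therefore has the same $2a$-th moment as a normalized sum of independent signs. This moment is at most $(2a)^a$. By Markov's inequality, the entry exceeds $\sqrt{8a}\le\sqrt Q$ in absolute value with probability at most $4^{-a}=M^{-2}$. So at least half of all $g$ satisfy both parts of Eq. (3).

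Fix a grid $I^k\subseteq G$ with $|I|=h$. By interpolation, the restriction of $\mathbf c_g$ to the grid is uniform. At least half of the sign patterns on the grid therefore have an extension satisfying Eq. (3).

The Sauer–Shelah lemma states that more than $\sum_{i<D}\binom{h^k}{i}$ patterns on $h^k$ points realize every pattern on some set of $D$ points. It applies with $D=\lfloor h^k/2\rfloor\ge M/(3(2k)^k)$. ∎

### A.2 Proof of Proposition 2

For integers $0\le\zeta\le J$,

$$
(-1)^\zeta=\sigma(\zeta+1)-3\sigma(\zeta)+4\sum_{i=1}^{J-1}(-1)^{i+1}\sigma(\zeta-i).\tag{8}
$$

Indeed, the right side equals $1$ at zero and has slopes $-2,2,-2,\dots$ on successive unit intervals.

Write $\mathbf z_l=\mathbf v^{w_l}+\boldsymbol\chi_{\alpha_l}$. The first hidden layer computes $\sigma(\mathbf z_l)$, $\sigma(-\mathbf z_l)$ and the constant $\sqrt M$. Its matrix has norm $\sqrt2$. Since $\|\mathbf v^{w_l}\|_\infty\le1$, we have entrywise

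$$
|\mathbf z_l|=\sigma(\mathbf z_l)+\sigma(-\mathbf z_l)=\mathbf 1+\boldsymbol\chi_{\alpha_l}\odot\mathbf v^{w_l}.
$$

The vector $\mathbf H\mathbf 1$ is supported at zero, and multiplying by $\boldsymbol\chi_{\alpha_l}$ shifts the transform. Thus $(\mathbf H|\mathbf z_l|)(\xi)=\mathbf c^{w_l}(\alpha_l+\xi)/\sqrt Q$ for $\xi\ne0$.

Put $J=(d+1)(Q-1)<Q^2$. For each line $\ell$, the quantity

$$
\zeta_\ell=\frac J2-\frac{\sqrt Q}2\sum_{l=0}^d\sum_{\xi\in\ell}(\mathbf H|\mathbf z_l|)(\xi)\tag{9}
$$

counts the negative signs among the $J$ values $\mathbf c^{w_l}(\alpha_l+\xi)$. By Eq. (3), $(-1)^{\zeta_\ell}=\prod_lw_l(\alpha_l)$.

The second hidden layer computes $\sigma(\zeta_\ell-i)$ for all lines $\ell$ and all $-1\le i<J$. It has $\Lambda(J+1)\le(d+2)M\le QM$ neurons. The output is $\sqrt M$ times the average of Eq. (8) over the lines, which proves Eq. (4).

It remains to bound the norms. Apart from its constant column, the second matrix sums $2(d+1)$ arrays, applies $\mathbf H$, sums over disjoint lines, scales, and makes $J+1$ copies. This part has norm at most

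$$
\sqrt{2(d+1)}\cdot\sqrt{Q-1}\cdot\tfrac12\sqrt Q\cdot\sqrt{J+1}\le J\sqrt Q.
$$

The constant column has at most $QM$ entries, each of size at most $J/\sqrt M$. Its norm is also at most $J\sqrt Q$, so the total is at most $Q^3$. Finally, $M/\Lambda\le Q$, so the output vector has norm at most $4\sqrt{M(J+1)/\Lambda}\le4Q^{3/2}\le Q^3$. ∎

### A.3 Proof of Proposition 3

**Normalization.** Let $F$ be a bias-free ReLU network with $L_0$ hidden layers, first matrix $\mathbf F_1$, and all operator norms at most $\Gamma$. Suppose that $F(\mathbf z+\mathbf V\mathbf o)$ is $\sqrt M$ times the clean label. Here $\mathbf z$ and $\mathbf o$ depend only on the instance, $\mathbf V$ depends only on the target, and

$$
\|\mathbf z\|^2\le QM,\qquad\|\mathbf o\|^2\le Q,\qquad\|\mathbf V\|_F^2\le4QpM,\qquad\dim\mathbf o\le\min\{r,n/2\}.\tag{10}
$$

Define

$$
\mathbf x=\frac{(\mathbf z,\sqrt{pM}\,\mathbf o)}{Q\sqrt{pM}},\qquad\mathbf W_1=\frac{[\mathbf F_1,\ \mathbf 0]}{\Gamma Q},\qquad\mathbf B_1=\frac{\mathbf F_1\mathbf V}{\Gamma Q\sqrt{pM}},\qquad\mathbf A_1=[\mathbf 0,\ \mathbf I].
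$$

Divide the remaining $L_0$ matrices of $F$, including the output vector, by $\Gamma$. By Eq. (10), all norm and rank constraints of Section 3.1 hold. By homogeneity, the output has the correct sign and magnitude $\Gamma^{-L_0-1}Q^{-2}p^{-1/2}$.

In both constructions below, Eq. (2) ensures that the input dimension and all widths are at most $n$, so we can pad with zeros. Greater depth is obtained by appending identity layers, which preserve nonnegative vectors.

**Masked features.** Take $F=R_t$, so $\Gamma=Q^3$ and $L_0=2$. For $\omega_l=(\beta_l,\alpha_l)$, let

$$
\mathbf z=(\mathbf v^w,\boldsymbol\chi_{\alpha_1},\dots,\boldsymbol\chi_{\alpha_t},\sqrt M),\qquad\mathbf o=\big(1,(\mathbb 1[\beta_l=\beta])_{l\in[t],\,2\le\beta\le p}\big).
$$

Write $\mathbf v_\beta=\mathbf v^{S(\beta,\cdot)}$. The first column of $\mathbf V$ is $(\boldsymbol\chi_j,\mathbf v_1,\dots,\mathbf v_1,0)$. Column $(l,\beta)$ holds $\mathbf v_\beta-\mathbf v_1$ in slot $l$ and zeros elsewhere. Then

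$$
\mathbf V\mathbf o=(\boldsymbol\chi_j,\mathbf v_{\beta_1},\dots,\mathbf v_{\beta_t},0),
$$

and Eq. (4) gives the output $\sqrt M\,w(j)S_\omega$. Eq. (10) holds because $t+2\le Q$ and $\|\mathbf V\|_F^2\le(t+1)M+4t(p-1)M$. The margin is $Q^{-11}p^{-1/2}$.

**Feature tables.** Regard $S(\beta,\alpha)$ as a string of $a$ bits. Let $\mathbf v_{\beta,l}$ store the message $\alpha\mapsto(-1)^{S(\beta,\alpha)_l}$. For $\kappa=(\beta,\alpha)$, let $\mathbf o\in\mathbb R^p$ be the indicator of $\beta$, and let

$$
\mathbf z=(\boldsymbol\chi_\alpha,\dots,\boldsymbol\chi_\alpha,\mathbf v^w,\sqrt M),\qquad\mathbf V\mathbf o=(\mathbf v_{\beta,1},\dots,\mathbf v_{\beta,a},\mathbf 0,0).
$$

These satisfy Eq. (10). Put $j=S(\kappa)$. The first three layers of $F$ carry $\sqrt M$ and $\sigma(\pm\mathbf v^w)$ forward. The rest of $F$ is as follows.

- *Layers 1 and 2* run $a$ copies of $R_0$. Their outputs are $\sqrt M(-1)^{j_l}$ for $l\in[a]$. Including the carried coordinates, the two hidden-layer matrices have norm at most $\sqrt{a+1}\,Q^3$, and the linear readout has norm at most $Q^3$.
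- *Layer 3* computes $\sigma(\sum_l\xi_lj_l-i)$ for $\xi\in\{0,1\}^a$ and $-1\le i<a$. The pre-activations are linear in the $a$ outputs and the constant. The matrix has $(a+1)M$ rows, $a+1$ columns and entries of size at most $a/\sqrt M$, so its norm is at most $a(a+1)\le Q$. By Eq. (8), a further linear map of norm at most $4\sqrt{a+1}+\sqrt2\le Q$ produces $(\mathbf v^w+\boldsymbol\chi_j,\sqrt M)$.
- *Layers 4 and 5* apply $R_0$ to this vector and return $\sqrt M\,w(j)$.

After merging consecutive linear maps, we may take $\Gamma=Q^5$ and $L_0=5$. The margin is $Q^{-32}p^{-1/2}$.

In both families, the instance can be recovered from $\mathbf x$ in polynomial time by applying $\mathbf H$ to each array and reading $\mathbf o$. ∎

## B Proof of Communication Results

### B.1 Lemmas and Their Proofs

**Lemma 1 (Parameters).** *Under Assumption 1, there are $Q,k,p$ satisfying Eq. (2) such that $Q^{-32}p^{-1/2}\ge\gamma$, $D\ge\nu$, and $K/(t\rho\nu)\to\infty$ as $n\to\infty$, uniformly in $r$ and $\gamma$.*

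*Proof.* Put $r'=\min\{r,\lfloor n/2\rfloor\}\ge r/3$. Once $Q$ is chosen, set

$$
p=\min\{\lceil r'/t\rceil,\ \lfloor(Q^{32}\gamma)^{-2}\rfloor\}.
$$

Provided $p\ge1$, this gives the margin inequality and the last condition in Eq. (2).

In case (a), let $Q$ be the least power of two that is at least $(\log n)^{4/\delta}$. Let $M=Q^k$ be the largest power of $Q$ that is at most $n/(50\log n)$. Then $(2k)^k\le(\log n)^k\le M^{\delta/4}$, so $D\ge n^{1-\delta/2}$ for large $n$. Also $Q^{32}\gamma\le1$, so $p\ge\max\{1,\rho/(3tQ^{64})\}$. The claims follow because $Q$ and $t$ are polylogarithmic.

In case (b), let $k=\lceil32/\delta\rceil$, and let $Q$ be the largest power of two with $Q^k\le n/(50\log n)$. Then $Q\ge8\log^2n$ for large $n$, and $D=\Omega_\delta(n/\log n)$. Since $Q^{32}\le n^\delta$, we have $p=\lceil r'/t\rceil$. Hence $K/(t\rho\nu)=\Omega_\delta(\log n)$. ∎

**Lemma 2 (Independence of masks).** *Let $N\le n^2$ and $m=\lfloor K/(12t)\rfloor$. Draw $Nm$ independent uniform tuples $\omega\in\mathcal K^t$. With probability at least $1-2n^{-2}$, any $3m$ of the corresponding signs $S_\omega$ are independent and uniform when $S$ is uniform.*

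*Proof.* The conclusion fails only if, for some set of $d$ tuples with $1\le d\le3m$, every cell occurs an even number of times. The $td$ sampled cells can then be matched into equal pairs. For a fixed set, a union bound over matchings gives probability at most $(td/K)^{td/2}\le2^{-td}\le n^{-6d}$. Since $K\le n^2$, there are at most $n^{4d}$ such sets. Summing over $d$ proves the claim. ∎

In the next two lemmas, $X=(X_1,\dots,X_N)$ with $X_i\in\{\pm1\}^m$. It is the entrywise product of a $3m$-wise independent uniform vector $Y$ and independent noise signs of mean $\theta\in[0,1]$. The vector $U$ is uniform on the same space.

**Lemma 3 (Haramaty et al., 2018; Forbes & Kelley, 2018).** *For all functions $\psi_i:\{\pm1\}^m\to\mathbb C$ with $|\psi_i|\le1$,*

$$
\Big|\mathbb E\prod_i\psi_i(X_i)-\mathbb E\prod_i\psi_i(U_i)\Big|\le N\theta^m.\tag{11}
$$

*Proof.* Let $\Psi_i$ be the part of $\psi_1\cdots\psi_i$ of Fourier degree less than $m$, with $\Psi_0=1$. Put $E_i=\Psi_{i-1}\psi_i-\Psi_i$. Telescoping gives

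$$
\psi_1\cdots\psi_N=\Psi_N+\sum_{i=1}^NE_i\,\psi_{i+1}\cdots\psi_N.
$$

The term $\Psi_N$ has the same mean under $X$ as the full product has under $U$.

The blocks are disjoint, so $E_i$ consists of some of the Fourier terms of $\psi_1\cdots\psi_i$. Each has degree at least $m$ and involves fewer than $m$ variables outside block $i$. The product of any two of these monomials involves at most $3m$ variables. They are therefore orthonormal under $Y$, and

$$
\mathbb E\big|\mathbb E[E_i(X)\mid Y]\big|^2=\sum_A\theta^{2|A|}|\widehat E_i(A)|^2\le\theta^{2m}.
$$

Conditional on $Y$, the factor $\psi_{i+1}\cdots\psi_N$ is independent of $E_i(X)$ and bounded by one. Each of the $N$ summands thus has mean of modulus at most $\theta^m$. ∎

We need a version of Lemma 3 that depends on information rather than on a uniform bound. Truncating each factor separately would lose a factor $N$. We instead truncate the whole product in a way that keeps it a mixture of products.

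**Lemma 4 (Product densities).** *Let $f=\prod_if_i$, where each $f_i$ is a probability density with respect to the uniform distribution on $\{\pm1\}^m$. For every $b>0$,*

$$
1-\mathbb Ef(X)\le\frac{\mathbb E[f(U)\ln f(U)]+1}{b}+e^bN\theta^m.\tag{12}
$$

*Proof.* Put $g=\min\{f,e^{2b}/f\}$, with $g=0$ where $f=0$. A standard Cauchy variable $\tau$ satisfies $\mathbb Ee^{\mathrm i\tau z}=e^{-|z|}$. With the convention $0^{\mathrm i\tau}=0$, we get

$$
g=e^be^{-|\ln f-b|}=e^b\,\mathbb E_\tau\Big[e^{-\mathrm i\tau b}\prod_if_i^{\,\mathrm i\tau}\Big].
$$

Lemma 3 now gives $\mathbb Ef(X)\ge\mathbb Eg(X)\ge\mathbb Eg(U)-e^bN\theta^m$. Since $g=f$ wherever $f\le e^b$,

$$
1-\mathbb Eg(U)\le\mathbb E\big[f(U)\,\mathbb 1[\ln f(U)>b]\big]\le\frac{\mathbb E[f(U)(\ln f(U))_+]}{b}.
$$

The inequality $z(\ln z)_+\le z\ln z+1$ completes the proof. ∎

**Lemma 5 (Conditioning on all ones).** *Let $X_1,\dots,X_d$ be independent uniform signs that are also independent conditional on $\Pi$. Conditioning on $X_1=\dots=X_d=1$ changes the law of $\Pi$ by at most $3\sqrt{2\sum_iI(X_i;\Pi)}$ in total variation.*

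*Proof.* Put $\mu_i=\mathbb E[X_i\mid\Pi]$. The likelihood ratio of the two laws is $\prod_i(1+\mu_i)$. We claim that

$$
\Big(1-\prod_i(1+\mu_i)\Big)_+\le\Big|\sum_i\mu_i\Big|+2\Big(\sum_i\mu_i^2\Big)^{1/2}.
$$

This is immediate if $\sum_i\mu_i^2\ge1/4$. Otherwise, it follows from $\ln(1+\mu)\ge\mu-\mu^2$ for $|\mu|\le1/2$ and from $e^z\ge1+z$.

Conditional independence gives $\mathbb E\mu_i\mu_{i'}=\mathbb EX_iX_{i'}=0$ for $i\ne i'$. Taking expectations therefore bounds the total variation by $3(\sum_i\mathbb E\mu_i^2)^{1/2}$. Pinsker's inequality gives $\mathbb E\mu_i^2\le2I(X_i;\Pi)$. ∎

The last lemma applies a rescaled form of ProLoRA's ROP to the input side of each layer. Its proof is a standard perturbation argument, in the style of Arora et al. (2018).

**Lemma 6 (Effect of ROP on predictions).** *Let $2\le s\le n$, and let $\mathbf U_l\in\mathbb R^{n\times s}$ be independent Haar-distributed matrices with orthonormal columns. Put $\widetilde{\boldsymbol\Delta}_l=(n/s)\boldsymbol\Delta_l\mathbf U_l\mathbf U_l^\top$. For every $\|\mathbf x\|\le1$,*

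$$
\big(\mathbb E|f_{\widetilde{\boldsymbol\Delta}}(\mathbf x)-f_{\boldsymbol\Delta}(\mathbf x)|^2\big)^{1/2}\le e^3\sqrt{2/s}.\tag{13}
$$

*Proof.* For a unit vector $\mathbf h$, the vector $(n/s)\mathbf U_l\mathbf U_l^\top\mathbf h$ has mean $\mathbf h$ and total variance $n/s-1$. By rotational symmetry, its covariance has eigenvalue at most $1/s$ on $\mathbf h^\perp$. The beta distribution of $\|\mathbf U_l^\top\mathbf h\|^2$ gives variance $2(n-s)/(s(n+2))\le2/s$ along $\mathbf h$. Writing $d_l=\|\boldsymbol\Delta_l\|_F$, we obtain for every fixed $\mathbf h$

$$
\mathbb E\|(\widetilde{\boldsymbol\Delta}_l-\boldsymbol\Delta_l)\mathbf h\|^2\le2d_l^2\|\mathbf h\|^2/s.\tag{14}
$$

Let $\varepsilon_l$ be the root mean square difference between the activations of the two networks at layer $l$. The original activations have norm at most $\prod_l(1+d_l)\le e$. Since $\mathbf U_l$ is independent of the earlier layers,

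$$
\varepsilon_l\le(1+d_l)\varepsilon_{l-1}+d_l\sqrt{2/s}\,(e+\varepsilon_{l-1})\le(1+2d_l)\varepsilon_{l-1}+e\,d_l\sqrt{2/s}.
$$

Unrolling from $\varepsilon_0=0$ and using $\sum_ld_l\le1$ proves Eq. (13). ∎

### B.2 Proof of Theorem 1

Use masked features with the parameters of Lemma 1, and flip each label with probability $1/10$. By Proposition 3, every target gives a $(\gamma,1/10)$-task. Clients can ignore extra examples, so we may increase $m$ to $\lfloor K/(12t)\rfloor\ge\rho\nu$. Draw $(j,S)$ uniformly, and consider a successful protocol of cost $C$.

**The input distribution.** Let $\Omega$ consist of all sampled tuples $\omega$, all observed labels and all coins. For one example, the label is $y=w(j)S_\omega\epsilon$, where the noise sign $\epsilon$ has mean $\theta=4/5$. Given $(j,S,\omega,\epsilon)$, the signs $y$ and $(y\,w(j'))_{j'\ne j}$ are independent and uniform, while $y\,w(j)=S_\omega\epsilon$. In particular, $\Omega$ is independent of $(j,S)$.

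Fix a value of $\Omega$ for which the conclusion of Lemma 2 holds. For $j'\in Z$, let *column* $j'$ be the vector $X^{j'}\in(\{\pm1\}^m)^N$ of products $y\,w(j')$ over all examples. The protocol is now deterministic, and each client's input is its own block of every column. Given $j$, and averaging over $S$ and the noise, the columns are independent. Column $j$ has the law of $X$ in Lemma 3, and all other columns are uniform.

Let $P_j$ be the resulting law of $\Pi$. Let $P_0$ be its law when every column is uniform.

**The transcript depends little on $j$.** Put $I_j=I(X^j;\Pi)$, computed when every column is uniform. Independence of the columns gives $\sum_jI_j\le H(\Pi)\le C$.

Under the same distribution, let $f_{\pi,j}$ be the density of column $j$ given $\Pi=\pi$. By the rectangle property, it is a product over clients. Its relative entropy with respect to the uniform distribution has mean $I_j$. Bayes' rule gives $P_j(\pi)=P_0(\pi)\,\mathbb Ef_{\pi,j}(X)$.

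Apply Lemma 4 with $b=m/10$, noting that $e^{1/10}\theta<0.9$. This yields

$$
\frac1D\sum_j\operatorname{TV}(P_j,P_0)=\frac1D\sum_j\mathbb E_{\pi\sim P_0}\big(1-\mathbb Ef_{\pi,j}(X)\big)_+\le\frac{10(C/D+1)}m+N(0.9)^m.\tag{15}
$$

**An accurate predictor must depend on $j$.** Let $\phi_\pi(\omega,w)$ be the output predictor, and define

$$
\Phi(\pi,j)=\mathbb E_\omega\big|\mathbb E_w[\phi_\pi(\omega,w)\,w(j)]\big|\in[0,1].
$$

For every $S$, the correlation of $\phi_\pi$ with the clean label $w(j)S_\omega$ is at most $\Phi(\pi,j)$. The functions $w\mapsto w(j)$ are orthonormal, so Bessel's inequality gives $D^{-1}\sum_j\Phi(\pi,j)\le D^{-1/2}$ for every $\pi$.

Expected error at most $1/3$ means expected correlation at least $1/3$. Replace $P_j$ by $P_0$ using Eq. (15), and then average over $\Omega$. We obtain

$$
\frac13\le\frac1{\sqrt D}+\frac{10(C/D+1)}m+N(0.9)^m+\frac2{n^2}=\frac{10C}{mD}+o(1).
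$$

Thus $C\ge mD/40$ for large $n$. By Lemma 1, this is at least $\rho\nu^2$. ∎

### B.3 Proof of Theorem 2

Use feature tables with the parameters of Lemma 1 and a uniform target $S$. Set $m=\lfloor K/\log^2n\rfloor$ and $N=\lceil20\log^3n\rceil$. Then $10K\log n\le Nm=O(K\log n)$. An example is described by $D+O(\log n)$ bits, so

$$
H(\mathcal D)=O(KD\log n).\tag{16}
$$

**Central learning.** Decode each input into $(\kappa,w)$. Discard feature $j$ as a candidate for cell $\kappa$ whenever an example of that cell has $w(j)\ne y$. The correct candidate is never discarded. A wrong candidate survives with probability $(1-1/(2K))^{Nm}\le n^{-5}$. A union bound over the $KD\le n^3$ pairs proves the first claim.

**Disclosure.** Let $\mathcal I=I(\mathcal D;\Pi\mid S)$. Let $\Omega$ list the cells and labels of all examples. It is a function of $\mathcal D$ and is independent of $S$.

For example $e$ and feature $j$, put $X_{e,j}=y_ew_e(j)$. Given $(\Omega,S)$, these signs are independent and uniform, except that $X_{e,S(\kappa_e)}=1$. The chain rule and independence give

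$$
\sum_{e,j}I(X_{e,j};\Pi\mid\Omega,S)\le\mathcal I.\tag{17}
$$

Call a cell *light* if no client has two examples of it. A given cell fails to be light with probability at most $Nm^2/K^2=O(1/\log n)$.

For fixed $\Omega$, let $P_S$ be the law of $\Pi$ under target $S$. Let $P_S^{\kappa,j}$ be this law further conditioned on $X_{e,j}=1$ for all examples $e$ of cell $\kappa$. The two laws agree if $j=S(\kappa)$. If $j\ne S(\kappa)$ and $\kappa$ is light, the conditioned signs belong to different clients. The rectangle property then allows us to apply Lemma 5.

Draw $\kappa$ and $j$ uniformly and independently of everything else. By Eq. (17) and Jensen's inequality,

$$
\mathbb E\operatorname{TV}(P_S,P_S^{\kappa,j})\le3\sqrt{\frac{2\mathcal I}{KD}}+o(1).\tag{18}
$$

Let $S'$ be $S$ with its entry at $\kappa$ replaced by $j$. The map $(S,j)\mapsto(S',S(\kappa))$ preserves the uniform distribution. Moreover $P_S^{\kappa,j}=P_{S'}^{\kappa,S(\kappa)}$, because both laws fix the same two features of cell $\kappa$ and agree on all other cells. Hence $\mathbb E\operatorname{TV}(P_S,P_{S'})$ is at most twice the right side of Eq. (18).

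Put $\Phi(\pi,\kappa,j)=|\mathbb E_w[\phi_\pi(\kappa,w)\,w(j)]|$. By Bessel's inequality, its average over $j$ is at most $D^{-1/2}$. Since $S'$ is a uniform target independent of $(\kappa,\Omega)$, and $S'(\kappa)=j$, accuracy gives

$$
\frac13\le\mathbb E\,\mathbb E_{\pi\sim P_{S'}}\Phi(\pi,\kappa,j)\le\frac1{\sqrt D}+\mathbb E\operatorname{TV}(P_S,P_{S'})\le6\sqrt{\frac{2\mathcal I}{KD}}+o(1).
$$

The middle step uses that $P_S$ does not depend on $j$. Thus $\mathcal I\ge KD/700$ for large $n$. Lemma 1 and Eq. (16) now give Eq. (6). ∎

### B.4 Proof of Theorem 3

Both protocols follow one scheme. The public coins determine a short summary of each input and a class of at most $2^b$ real functions of the summary. For every adapter, some member of the class, depending only on the adapter and the coins, approximates $f_{\boldsymbol\Delta}(\mathbf x)$ with root mean square error at most $\gamma/10$ at each $\mathbf x$. By Markov's inequality, its sign has expected error at most $1/100$.

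The clients upload $O(b)$ labeled summaries, and the server minimizes the empirical classification error over the class. The risk against noisy labels is $\eta+(1-2\eta)\cdot\text{error}$. Hoeffding's inequality and a union bound over the class therefore give expected error at most $1/3$. It remains to construct the summaries and the classes. Put $s=\lceil10^6\gamma^{-2}\rceil$.

**Arbitrary depth.** The summary is $\mathbf x$ rounded toward zero to within distance $\gamma/100$, which takes $O(n\lambda)$ bits. Since $f_{\boldsymbol\Delta}$ is $e$-Lipschitz, this changes the output by at most $0.03\gamma$.

If $r\le s$, describe the adapter by its factors, chosen with entries in $[-1,1]$. Otherwise $s<r\le n$, and we describe it by the matrices $\boldsymbol\Delta_l\mathbf U_l$ of Lemma 6. This adds error at most $0.03\gamma$.

In either case the description has $O(Ln\rho)$ numbers in $[-1,1]$. The output is $n^{O(L)}$-Lipschitz in these numbers. Rounding each to $O(L\lambda)$ bits therefore adds error at most $0.01\gamma$. Thus $b=O(L^2n\rho\lambda)$, and the cost is $O(bn\lambda)$.

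**One hidden layer.** Form $\widetilde{\boldsymbol\Delta}$ as in Lemma 6. If $s\ge n$, take $\mathbf U=\mathbf I$ and $\widetilde{\boldsymbol\Delta}=\boldsymbol\Delta$ instead. We may assume $\mathbf u\ne\mathbf 0$.

Publicly sample a list $\mathcal J$ of $s$ independent neurons with probabilities $\pi_j=\frac12(u_j^2/\|\mathbf u\|^2+1/n)$. Consider

$$
f_{\mathbf 0}(\mathbf x)+\frac1s\sum_{j\in\mathcal J}\frac{u_j}{\pi_j}\Big[\sigma\big((\mathbf W_1\mathbf x+\widetilde{\boldsymbol\Delta}\mathbf x)_j\big)-\sigma\big((\mathbf W_1\mathbf x)_j\big)\Big].\tag{19}
$$

Given $\mathbf U$, this has mean $f_{\widetilde{\boldsymbol\Delta}}(\mathbf x)$. Its variance is at most $2\|\widetilde{\boldsymbol\Delta}\mathbf x\|^2/s$, because $u_j^2/\pi_j\le2$. Eq. (14) gives $\mathbb E\|\widetilde{\boldsymbol\Delta}\mathbf x\|^2\le2$. Together with Lemma 6, the root mean square error is at most $0.04\gamma$.

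Eq. (19) depends on $\mathbf x$ only through $f_{\mathbf 0}(\mathbf x)$, $\mathbf U^\top\mathbf x$ and the sampled entries of $\mathbf W_1\mathbf x$. These are at most $2s+1$ numbers. It depends on the adapter only through the sampled rows of $\boldsymbol\Delta\mathbf U$, which hold at most $s^2$ numbers. All these numbers lie in $[-1,1]$, and Eq. (19) is $(ns)^{O(1)}$-Lipschitz in them, so $O(\lambda)$ bits for each suffice. The summaries have $O(s\lambda)$ bits and $b=O(s^2\lambda)$, giving cost $O(\gamma^{-6}\lambda^2)$. ∎
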